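\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cnn}{\mathbb{C}^{n\times n}}

\begin{document}

\title{\bf A short proof of Song's theorem on $G$-function pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $G$-function is a function that can replace the deleted row sums in the
Ger\v{s}gorin circle theorem. Song introduced $G$-function pairs and proved, for
thirteen families of inducing functions and all orders $n\ge2$, that the pairs of
$G$-functions form a proper subset of the $G$-function pairs. We prove this theorem
directly from the definitions, by one entrywise inequality between even powers of
three matrices. The proof uses no Perron--Frobenius theory, no Frobenius normal form
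and no structure theorem for $G$-functions. One example, up to interchanging its two
members, gives properness in every case. Song's 27 criteria for generalized diagonal
dominance in terms of $G$-functions follow. So do the corresponding eigenvalue
inclusion regions, each of which yields the minimal Ger\v{s}gorin set when intersected
over all $G$-functions and parameters.

\vskip.5cm
{\it AMS classification (2010):} 15A18, 15A42, 65F15
\end{abstract}

\tableofcontents

\section{Introduction}

Let $A=[a_{i,j}]\in\Cnn$ with $n\ge2$, and let
\[
r_i(A)=\sum_{j\ne i}|a_{i,j}|,\qquad c_i(A)=\sum_{j\ne i}|a_{j,i}|.
\]
Our subject starts from two equivalent classical statements \cite[Chapter 1]{V04}.

\medskip
{\bf Ger\v{s}gorin Circle Theorem:}
{\it Each eigenvalue of $A$ lies in one of the disks $|z-a_{i,i}|\le r_i(A)$.}

\medskip
{\bf Strictly Diagonally Dominant Theorem:}
{\it The inequalities $|a_{i,i}|>r_i(A)$, $1\le i\le n$, force $A$ to be nonsingular.}

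\medskip
Ostrowski \cite{O37} and Brauer \cite{B47} weakened the last hypothesis to
$|a_{i,i}||a_{j,j}|>r_i(A)r_j(A)$ for $i\ne j$. Ostrowski \cite{O51} also allowed
$r_i^{\theta}c_i^{1-\theta}$, $0\le\theta\le1$, in place of $r_i$. Brualdi \cite{B82}
took products along the circuits of the directed graph of $A$, and Kolotilina
\cite{K04} studied graph conditions that mix the row and column sums of several
matrices diagonally similar to $A$.

The functions that can take the place of $r$ in the two classical theorems are called
$G$-functions. They go back to Nowosad and Hoffman; see \cite{CV} and
\cite[Chapter 5]{V04}. Their theory has two basic results. The first goes back to Fan
\cite{F58} and rests on Perron--Frobenius theory: at each matrix, a $G$-function
dominates suitably weighted row sums of the irreducible diagonal blocks. The second is
due to Hoffman \cite[Theorem 1]{CV}: a weighted geometric mean of two $G$-functions is
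a $G$-function.

Song \cite{S} defined the $G$-function pairs induced by a monotonic function $F$ and
gave thirteen families of such $F$. The main theorem \cite[Theorem 3.4]{S}, on which
the explicit criteria and regions of that paper depend, says that for each of these
$F$ the pairs of $G$-functions form a proper subset of the $G$-function pairs. Song
treats the first family by Fan's theorem, a reduction to irreducible matrices, a case
analysis of the largest row ratios and a second diagonal scaling. The other families
are reduced to the first with Hoffman's theorem. Properness is shown by several
constructions, which depend on the family and on the parameters. We know of no other
proof of the full theorem.

In this paper we prove the theorem without these tools. Multiplying the conditions for
$(i,j)$ and $(j,i)$ turns all thirteen families into one symmetric condition. That
condition is settled by comparing, term by term, the even powers of three nonnegative
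matrices. Reducible matrices and endpoint values of the parameters need no separate
treatment.

Several ingredients are borrowed. Termwise estimates of matrix powers underlie
Kingman's theorem on the log-convexity of the spectral radius \cite{K61}; see
\cite{EJD,KO} for the related inequalities for entrywise geometric means. Multiplying
dominance conditions along a walk is in the spirit of \cite{B82,K04}. From \cite{S} we
keep the use of the arithmetic-geometric mean inequality, and the idea of proving
properness by scaling $r$ in opposite directions. A product of two of the conditions,
taken at extremal indices, also occurs there. Our contribution is to combine the
symmetrization with the comparison (\ref{powers}), which needs nothing about
$G$-functions beyond their definition.

Section 2 contains the definitions and the only lemma. Song's theorem is proved in
Section 3. Sections 4 and 5 deduce the dominance criteria and the inclusion regions,
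and Section 6 compares the proof with the classical route.

\section{Some concepts and a lemma}

Throughout, $n\ge2$, $\N=\{1,\dots,n\}$ and $e=[1,\dots,1]^T$. Inequalities between
vectors or matrices, strict or not, are required in every entry. We write
$|A|=[|a_{i,j}|]$ and $d(A)=[|a_{1,1}|,\dots,|a_{n,n}|]^T$. The spectrum and the
spectral radius are $\sigma(A)$ and $\rho(A)$, and $D_n^P$ is the set of diagonal
matrices with positive diagonal. As in \cite{S}, $0^0=1$. Thus $t\mapsto t^\theta$ is
continuous on $[0,\infty)$ for every $\theta\ge0$.

Apart from the strictly diagonally dominant theorem, we use two textbook facts.
\begin{itemize}
\item[(a)] $\alpha s+(1-\alpha)t\ge s^\alpha t^{1-\alpha}$ for $s,t\ge0$ and
$0\le\alpha\le1$.
\item[(b)] A square matrix $M$ satisfies $M^k\to0$ if and only if $\rho(M)<1$, and
then $\sum_{k\ge0}M^k$ converges \cite[Section 5.6]{HJ}.
\end{itemize}

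\begin{definition}
For $X=\operatorname{diag}[x_1,\dots,x_n]\in D_n^P$ put
\[
r_i^X(A)=r_i(X^{-1}AX)=\frac1{x_i}\sum_{j\ne i}|a_{i,j}|x_j .
\]
We call $A$ generalized diagonally dominant, and write $A\in GDD$, if $d(A)>r^X(A)$
for some $X\in D_n^P$.
\end{definition}

\begin{definition}
Let $\mathcal F_n$ consist of the maps $g:\Cnn\to\mathbb R_+^n$ whose value is
determined by the moduli of the off-diagonal entries. Such a map is a $G$-function,
written $g\in\G_n$, if every $A$ with $d(A)>g(A)$ is nonsingular.
\end{definition}

The strictly diagonally dominant theorem, applied to $X^{-1}AX$, shows that
$r,r^X\in\G_n$ and that every matrix in $GDD$ is nonsingular.

\begin{lemma}\label{key}
Let $g,h\in\G_n$ and $0\le\theta\le1$. If $A\in\Cnn$ satisfies
\begin{equation}\label{sym}
|a_{i,i}||a_{j,j}|>[g_i(A)g_j(A)]^{\theta}[h_i(A)h_j(A)]^{1-\theta}
\quad\text{for all } i\ne j,
\end{equation}
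then $A\in GDD$. In particular, $A$ is nonsingular.
\end{lemma}

\begin{proof}
By (\ref{sym}), $d=d(A)$ is positive. By continuity there are vectors $u>g(A)$ and
$v>h(A)$ such that
\begin{equation}\label{uv}
d_id_j\ge(u_iu_j)^{\theta}(v_iv_j)^{1-\theta}\quad\text{for all } i\ne j .
\end{equation}
Let $D,U,V\in D_n^P$ have diagonals $d,u,v$, and let $B=[b_{i,j}]=|A|-D$. Then $B$ is
nonnegative with zero diagonal.

For complex $\lambda$ with $|\lambda|\ge1$ we have
$d(\lambda U-B)\ge u>g(A)=g(\lambda U-B)$, so $\lambda U-B$ is nonsingular. Hence
$\rho(U^{-1}B)<1$. In the same way $\rho(V^{-1}B)<1$.

We claim that, for every $k\ge1$,
\begin{equation}\label{powers}
0\le(D^{-1}B)^{2k}\le(U^{-1}B)^{2k}+(V^{-1}B)^{2k}.
\end{equation}
The $(i,j)$ entry of $(D^{-1}B)^{2k}$ is the sum of the terms
\[
\frac{b_{i_1,i_2}b_{i_2,i_3}\cdots b_{i_{2k},i_{2k+1}}}{d_{i_1}d_{i_2}\cdots d_{i_{2k}}}
\]
over all index sequences with $i_1=i$ and $i_{2k+1}=j$. In a nonzero term consecutive
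indices differ. So we may multiply (\ref{uv}) over the pairs
$(i_1,i_2),(i_3,i_4),\dots,(i_{2k-1},i_{2k})$, which gives
\[
\prod_{s=1}^{2k}d_{i_s}\ge
\Big(\prod_{s=1}^{2k}u_{i_s}\Big)^{\theta}\Big(\prod_{s=1}^{2k}v_{i_s}\Big)^{1-\theta}
\ge\min\Big\{\prod_{s=1}^{2k}u_{i_s},\ \prod_{s=1}^{2k}v_{i_s}\Big\}.
\]
Each term is therefore at most the sum of the corresponding terms for $U$ and $V$.
This proves (\ref{powers}).

By (b), the right side of (\ref{powers}) tends to $0$, and so $\rho(D^{-1}B)<1$. The
vector $x=\sum_{k\ge0}(D^{-1}B)^ke\ge e$ satisfies $D^{-1}Bx=x-e<x$. This says that
$d>r^X(A)$ for $X=\operatorname{diag}[x_1,\dots,x_n]$.
\end{proof}

\section{$G$-function pairs}

The next two definitions are those of \cite[Definitions 3.1--3.3]{S}.

\begin{definition}
Let $F:\mathbb R_+^n\times\mathbb R_+^n\to\mathbb R_+^m$ be monotonic, that is,
nondecreasing in every variable. The set $\G^F$ of $G$-function pairs induced by $F$
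consists of the $(g,h)\in\mathcal F_n\times\mathcal F_n$ for which every $A\in\Cnn$
with
\begin{equation}\label{pair}
F(d(A),d(A))>F(g(A),h(A))
\end{equation}
is nonsingular.
\end{definition}

\begin{definition}\label{thirteen}
Let $\alpha,\beta\in[0,1]$, $\alpha'=1-\alpha$ and $\beta'=1-\beta$. Each of the
following functions of $(x,y)$ has one component for every ordered pair $i\ne j$ in
$\N$, and that component is displayed:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{ll@{\qquad}ll}
F_{1,\alpha}: & x_i^{\alpha}y_j^{\alpha'} & & \\
F_{2,\alpha}: & (x_ix_j)^{\alpha}(y_iy_j)^{\alpha'} &
F_{8,\alpha,\beta}: & (x_i^{\beta}y_i^{\beta'})^{\alpha}(x_j^{\beta}y_j^{\beta'})^{\alpha'}\\
F_{3,\alpha}: & (x_iy_j)^{\alpha}(x_jy_i)^{\alpha'} &
F_{9,\alpha,\beta}: & (x_i^{\beta}y_i^{\beta'})^{\alpha}(y_j^{\beta}x_j^{\beta'})^{\alpha'}\\
F_{4,\alpha}: & \alpha x_ix_j+\alpha'y_iy_j &
F_{10,\alpha,\beta}: & \beta x_i^{\alpha}x_j^{\alpha'}+\beta'y_i^{\alpha}y_j^{\alpha'}\\
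F_{5,\alpha}: & \alpha x_iy_j+\alpha'x_jy_i &
F_{11,\alpha,\beta}: & \beta x_i^{\alpha}y_j^{\alpha'}+\beta'y_i^{\alpha}x_j^{\alpha'}\\
F_{6,\alpha}: & (\alpha x_i+\alpha'y_i)(\alpha x_j+\alpha'y_j) &
F_{12,\alpha,\beta}: & (\beta x_i+\beta'y_i)^{\alpha}(\beta x_j+\beta'y_j)^{\alpha'}\\
F_{7,\alpha}: & (\alpha x_i+\alpha'y_i)(\alpha y_j+\alpha'x_j) &
F_{13,\alpha,\beta}: & (\beta x_i+\beta'y_i)^{\alpha}(\beta y_j+\beta'x_j)^{\alpha'}
\end{array}
\]
\end{definition}

\begin{theorem}[{Song \cite[Theorem 3.4]{S}}]\label{main}
Let $n\ge2$ and $\alpha,\beta\in[0,1]$, and let $F$ be any function in Definition
\ref{thirteen}. Then $\G_n\times\G_n\subsetneq\G^F$.
\end{theorem}

\begin{proof}
For $i\ne j$ we have
\begin{equation}\label{prod}
F(x,y)_{i,j}\,F(x,y)_{j,i}\ge\big[(x_ix_j)^{\theta}(y_iy_j)^{1-\theta}\big]^{\kappa},
\quad\text{with equality if } x=y,
\end{equation}
where $\kappa>0$ and $\theta\in[0,1]$ are as follows.
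\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccccc}
\text{family} & 1 & 2,4,6 & 3,5,7 & 8,10,12 & 9,11,13\\ \hline
\kappa & 1 & 2 & 2 & 1 & 1\\
\theta & \alpha & \alpha & 1/2 & \beta & \alpha\beta+\alpha'\beta'
\end{array}
\]
Indeed, the first family in each column consists of monomials, and adding exponents
gives (\ref{prod}) as an identity. The other families in the column dominate the first
by (a), and agree with it when $x=y$.

Now let $g,h\in\mathcal F_n$, and multiply the components $(i,j)$ and $(j,i)$ of
(\ref{pair}). Using (\ref{prod}) and taking $\kappa$-th roots, we see that
\begin{equation}\label{imp}
\text{(\ref{pair}) implies (\ref{sym}).}
\end{equation}
Lemma \ref{key} therefore gives $\G_n\times\G_n\subseteq\G^F$.

For properness take $(g,h)=(r/2,\,2r)$ if $\theta\le1/2$, and $(g,h)=(2r,\,r/2)$
otherwise. By (\ref{imp}), a matrix satisfying (\ref{pair}) has
\[
|a_{i,i}||a_{j,j}|>4^{|1-2\theta|}\,r_i(A)r_j(A)\ge r_i(A)r_j(A)
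\quad\text{for all } i\ne j .
\]
It is nonsingular by Lemma \ref{key} for the pair $(r,r)$. Hence $(g,h)\in\G^F$. But
$r/2\notin\G_n$, because the singular matrix $A=nI-ee^T$ has
$d(A)=r(A)=(n-1)e>r(A)/2$.
\end{proof}

\section{Criteria for generalized diagonally dominant matrices}

In this section $d_i,g_i,h_i$ stand for $|a_{i,i}|,g_i(A),h_i(A)$. A matrix satisfies
a condition if that same condition holds for all $i\ne j$.

\begin{theorem}[{cf.\ \cite[Theorem 4.1]{S}}]\label{gdd}
Fix $\alpha,\beta\in[0,1]$ and a function $F$ in Definition \ref{thirteen}. A matrix
$A\in\Cnn$ belongs to $GDD$ if and only if (\ref{pair}) holds for some $g,h\in\G_n$.
\end{theorem}

\begin{proof}
Sufficiency follows from (\ref{imp}) and Lemma \ref{key}. Conversely, let
$d(A)>r^X(A)$ and take $g=h=r^X$. Then (\ref{pair}) holds, because $F(x,x)_{i,j}$ is
either $x_ix_j$ or $x_i^{\alpha}x_j^{\alpha'}$.
\end{proof}

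The nineteen conditions of \cite[Theorem 4.1]{S} are the thirteen instances of
(\ref{pair}) and the six special cases
\[
F=F_{1,1},\quad F_{8,1,\alpha},\quad F_{12,1,\alpha},\quad F_{2,1},\quad
F_{3,1},\quad F_{8,\alpha,1}.
\]
Eight more conditions are covered by the next theorem.

\begin{theorem}[{\cite[Theorem 4.4]{S}}]\label{eight}
Let $g,h\in\G_n$ and $\alpha,\beta\in[0,1]$. Each of the following conditions implies
$A\in GDD$:
\begin{itemize}
\item[\rm(1)] $d_id_j>(\alpha g_i+\alpha'h_j)(\alpha g_j+\alpha'h_i)$;
\item[\rm(2)] $d_id_j>(\alpha g_i+\alpha'g_j)(\alpha h_j+\alpha'h_i)$;
\item[\rm(3)] $d_i^{\alpha}d_j^{\alpha'}>\alpha g_i+\alpha'g_j$;
\item[\rm(4)] $d_i^{\alpha}d_j^{\alpha'}>\alpha g_i+\alpha'h_j$;
\item[\rm(5)] $d_i^{\alpha}d_j^{\alpha'}>\alpha g_i^{\beta}h_i^{\beta'}+\alpha'g_j^{\beta}h_j^{\beta'}$;
\item[\rm(6)] $d_i^{\alpha}d_j^{\alpha'}>\alpha g_i^{\beta}h_i^{\beta'}+\alpha'h_j^{\beta}g_j^{\beta'}$;
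\item[\rm(7)] $d_i^{\alpha}d_j^{\alpha'}>(\alpha g_i+\alpha'h_j)^{\beta}(\alpha h_i+\alpha'g_j)^{\beta'}$;
\item[\rm(8)] $d_i^{\alpha}d_j^{\alpha'}>(\alpha g_i+\alpha'g_j)^{\beta}(\alpha h_i+\alpha'h_j)^{\beta'}$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply (a) to every sum. Conditions (1)--(4) give (\ref{pair}) for $F_{2,\alpha}$,
$F_{3,\alpha}$, $F_{8,\alpha,1}$ and $F_{1,\alpha}$, respectively. Conditions (5) and
(8) give it for $F_{8,\alpha,\beta}$, and (6) and (7) give it for
$F_{9,\alpha,\beta}$. Now use Theorem \ref{gdd}.
\end{proof}

\section{Matrix eigenvalue inclusion regions}

Each of the $19+8$ conditions of Section 4 determines a region in the plane.

\begin{definition}
Let $C$ be one of these 27 conditions. For $g,h\in\G_n$ and $\alpha,\beta\in[0,1]$,
let $\Gamma_C(A,g,h,\alpha,\beta)$ be the set of $z\in\mathbb C$ for which $zI-A$ does
not satisfy $C$. Let $\mathbf\Gamma_C(A)$ be the intersection of these sets over all
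such $g,h,\alpha,\beta$.
\end{definition}

Up to numbering, these are the sets of \cite[Definition 5.1]{S}. We compare them with
Varga's minimal Ger\v{s}gorin set \cite{V65},
\[
\Gamma^{\mathcal R}(A)=\bigcap_{X\in D_n^P}\ \bigcup_{i\in\N}
\{z:|z-a_{i,i}|\le r_i^X(A)\}=\{z: zI-A\notin GDD\}.
\]

\begin{theorem}\label{regions}
For $A\in\Cnn$, each of the 27 conditions $C$, all $g,h\in\G_n$ and all
$\alpha,\beta\in[0,1]$,
\[
\sigma(A)\subseteq\Gamma^{\mathcal R}(A)=\mathbf\Gamma_C(A)
\subseteq\Gamma_C(A,g,h,\alpha,\beta).
\]
\end{theorem}

\begin{proof}
The first inclusion holds because matrices in $GDD$ are nonsingular, and the last
holds by definition. If $z\notin\mathbf\Gamma_C(A)$, then $zI-A\in GDD$ by Theorem
\ref{gdd} or \ref{eight}. Conversely, let $d(zI-A)>r^X(A)$. Take $g=h=r^X$ and
$\alpha=\beta=1$. Then $C$ reads either $d_i>g_i$ or $d_id_j>g_ig_j$, and $zI-A$
satisfies both. Hence $z\notin\mathbf\Gamma_C(A)$.
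\end{proof}

Theorem \ref{regions} contains \cite[Theorem 5.3]{S}. It also shows that the
inclusions in \cite[Lemma 5.1(g)--(i)]{S} are equalities. The passage from a class of
dominant matrices to a region is standard; see \cite{Ko15} for a general framework and
\cite{V01} for earlier comparisons with $\Gamma^{\mathcal R}(A)$.

\section{Conclusion}

The whole proof of Song's theorem consists of Lemma \ref{key}, the product inequality
(\ref{prod}) and the example $(r/2,2r)$. The matrix used in that example is, for
$n=3$, the one used in \cite{S}.

The statement of Lemma \ref{key} is not new: it is the sufficiency of condition (6) in
\cite[Theorem 4.1]{S}. It can also be assembled from classical results, by applying in
turn Hoffman's theorem, Fan's theorem, and the Ostrowski--Brauer theorem on each block
of the Frobenius normal form. The comparison (\ref{powers}) replaces all of these
steps, and proves two of the theorems along the way. The Ostrowski--Brauer theorem is
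the case $g=h=r$. Hoffman's theorem follows because the inequalities
$|a_{i,i}|>g_i(A)^{\theta}h_i(A)^{1-\theta}$, $i\in\N$, imply (\ref{sym}).

The explicit form of the thirteen families entered the proof of Theorem \ref{main}
only through (\ref{prod}). The theorem therefore holds for every monotonic $F$, with
components indexed by the pairs $i\ne j$, that satisfies (\ref{prod}) for some fixed
$\kappa>0$ and $\theta\in[0,1]$.

\begin{thebibliography}{99}

\bibitem{B47} A. Brauer, Limits for the characteristic roots of a matrix. II,
Duke Math. J. 14 (1947), 21--26.

\bibitem{B82} R. A. Brualdi, Matrices, eigenvalues, and directed graphs,
Linear Multilinear Algebra 11 (1982), 143--165.

\bibitem{CV} D. H. Carlson and R. S. Varga, Minimal $G$-functions,
Linear Algebra Appl. 6 (1973), 97--117.

\bibitem{EJD} L. Elsner, C. R. Johnson and J. A. Dias da Silva, The Perron root of a
weighted geometric mean of nonnegative matrices, Linear Multilinear Algebra 24 (1988),
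1--13.

\bibitem{F58} K. Fan, Note on circular disks containing the eigenvalues of a matrix,
Duke Math. J. 25 (1958), 441--445.

\bibitem{HJ} R. A. Horn and C. R. Johnson, Matrix Analysis, Cambridge University
Press, 1985.

\bibitem{KO} S. Karlin and F. Ost, Some monotonicity properties of Schur powers of
matrices and related inequalities, Linear Algebra Appl. 68 (1985), 47--65.

\bibitem{K61} J. F. C. Kingman, A convexity property of positive matrices,
Quart. J. Math. Oxford Ser. (2) 12 (1961), 283--284.

\bibitem{K04} L. Yu. Kolotilina, The singularity/nonsingularity problem for matrices
satisfying diagonal dominance conditions in terms of directed graphs,
Zap. Nauchn. Sem. POMI 309 (2004), 40--83.

\bibitem{Ko15} V. Kosti\'c, On general principles of eigenvalue localizations via
diagonal dominance, Adv. Comput. Math. 41 (2015), 55--75.

\bibitem{O37} A. Ostrowski, \"Uber die Determinanten mit \"uberwiegender
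Hauptdiagonale, Comment. Math. Helv. 10 (1937), 69--96.

\bibitem{O51} A. Ostrowski, \"Uber das Nichtverschwinden einer Klasse von
Determinanten und die Lokalisierung der charakteristischen Wurzeln von Matrizen,
Compositio Math. 9 (1951), 209--226.

\bibitem{S} Y. Song, Some new results on generalized diagonally dominant matrices and
matrix eigenvalue inclusion regions, arXiv:2104.13204 (2021).

\bibitem{V65} R. S. Varga, Minimal Gerschgorin sets, Pacific J. Math. 15 (1965),
719--729.

\bibitem{V01} R. S. Varga, Ger\v{s}gorin-type eigenvalue inclusion theorems and their
sharpness, Electron. Trans. Numer. Anal. 12 (2001), 113--133.

\bibitem{V04} R. S. Varga, Ger\v{s}gorin and His Circles, Springer, Berlin, 2004.

\end{thebibliography}

\end{document}
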